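\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\seeA}{\noindent{\it Proof}. See Supplementary Material A.\medskip}

\title{Exact rolling-window sampling in polylogarithmic time\\ for analytic state space models of fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rolling-window Bayesian estimation of state space models with analytic and coercive log densities, states and parameters of fixed dimension, and a prior that is bounded above and away from zero on a compact box. The class contains the realized stochastic volatility model with leverage, whose state ranges over the whole real line. For bounded data, the log-likelihood function of a window of length $L$ is determined within $1/L$ by a statistic of $O((\log L)^{d+1})$ bits, where $d$ is the number of parameters. This order is optimal over the class. The statistic is updated from two blocks of $O(\log L)$ observations. We use it to generate exact, mutually independent draws of the parameter and the next state from every window posterior, each in an expected number of real-arithmetic operations that is polylogarithmic in $L$. Identifiability, unimodality, posterior concentration and correct specification are not required. Unbounded data with bounded local averages are also covered. The results are complexity bounds with large constants and exponents, and the sampler has not been implemented.
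\end{abstract}

\section{Introduction}

Forecasters who suspect structural change often re-estimate their model in every period from the latest $L$ observations. For a nonlinear state space model, each re-estimation is a full posterior simulation. Awaya and Omori (2017) reduce this burden by carrying weighted particles from one window to the next and redrawing a short block of states at each end. Their weights still degenerate, although slowly, and the particles are then refreshed by Markov chain Monte Carlo (MCMC) sweeps through the entire window. How often this happens, and how many sweeps are enough, is assessed by experiment. Their work raises the question whether the two ends of the window can do essentially all the work, with a guarantee that survives structural change.

Existing guarantees do not answer this question. The cost of SMC$^2$ (Chopin et al., 2013) is quadratic in the length of the series. Each iteration of the MCMC method of Y\i ld\i r\i m et al.\ (2018) visits every observation. The sufficient statistics of Storvik (2002) and Polson et al.\ (2008) depend on a simulated state path. Perfect simulation of the path at a known parameter is possible in quadratic time under regularity conditions (Lee et al., 2014). Lee et al.\ (2019) obtain nearly independent approximate draws at polylogarithmic cost per observation. They treat an expanding window, tractable log-concave likelihood terms, and a mode that drifts only on the scale of the posterior standard deviation. The high-accuracy samplers of Chen et al.\ (2026) require log-concavity or a functional inequality. Such conditions are hard to justify for a window that contains a break. The model is then misspecified, and its posterior may move quickly, have several modes, or lie along a curved ridge.

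This paper gives a positive answer without any condition on the shape of the posterior. We assume that the log densities are analytic and coercive, that the dimensions are fixed, that the prior is bounded above and away from zero on a compact box, and that the data have bounded local averages. We construct a statistic of the observations alone that approximates the whole log-likelihood function. One block of data is added to it when an observation arrives, and one is subtracted when an observation leaves (Theorem \ref{thm:stat}). For bounded data its size is of optimal order over the class. We then use it to draw the parameter and the next state exactly from each window posterior, independently across windows, and to estimate the marginal likelihood without bias (Theorem \ref{thm:main}). The expected cost is polynomial in $\log L$ and in the length over which the data are averaged. The assumptions hold for the realized stochastic volatility model with leverage, restricted to a compact parameter box.

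Several ingredients have precedents. Polynomial approximate sufficient statistics were proposed for generalized linear models by Huggins et al.\ (2017), and conditionally on a state path by Erol et al.\ (2013). Likelihoods with truncated memory go back to Azzalini (1983), and filtering by quadrature to Kitagawa (1987). Our proof of locality adapts the two-copy argument of Kleptsyna and Veretennikov (2008) and Douc et al.\ (2009). Two further steps are needed. The first is a complex region, independent of the window length, in which the likelihood has no zeros. Han and Marcus (2006) and Tadi\'c and Doucet (2019) prove related analyticity results for finite or strongly mixing models, which exclude Gaussian autoregressive states. The second is a rejection envelope for the exponential of an arbitrary polynomial in a fixed number of variables, whose cost is polylogarithmic in the size of the coefficients. To our knowledge both steps are new in this generality.

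Section 2 states the model and the assumptions. Section 3 presents the algorithms and the main theorems. Section 4 treats the volatility model and gives lower bounds. Section 5 states the propositions on which the theorems rest, and Section 6 concludes. All proofs are in the Supplementary Material.

\section{Rolling-window estimation in general state space models}

\subsection{Model and window posterior}

Let $x_t\in\R^{d_x}$ be the state and $y_t$ the observation. The parameter $\theta$ lies in a compact box, which we rescale to $\Theta=[-1,1]^d$. The transition may depend on the current observation, as it does in models with leverage. We write the initial, measurement and transition densities as
\[
\mu_\theta(x)=e^{-U^0_\theta(x)},\qquad
g_\theta(y\mid x)f_\theta(x'\mid x,y)=e^{-U_\theta(x,x',y)}.
\]
For a window $[a,b]$, define
\begin{align*}
H(\theta,x_{a:b+1})&=U^0_\theta(x_a)+\sum_{j=a}^bU_\theta(x_j,x_{j+1},y_j),\\
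Z_{a,b}(\theta,x_{b+1})&=\int e^{-H}\,dx_{a:b},\qquad
Z_{a,b}(\theta)=\int Z_{a,b}(\theta,x)\,dx .
\end{align*}
The log-likelihood is $\ell_{a,b}(\theta)=\log Z_{a,b}(\theta)$. The predictive density of the next state is $\psi_{a,b}(x\mid\theta)=Z_{a,b}(\theta,x)/Z_{a,b}(\theta)$. Given a prior density $p$, our target for the window $[s,t]$ is
\begin{equation}\label{eq:target}
\pi(\theta,x_{t+1}\mid y_{s:t})=\frac{p(\theta)e^{\ell_{s,t}(\theta)}}{p(y_{s:t})}\,\psi_{s,t}(x_{t+1}\mid\theta),
\qquad p(y_{s:t})=\int_\Theta p(\theta)e^{\ell_{s,t}(\theta)}d\theta .
\end{equation}
A draw from (\ref{eq:target}) is all that is needed to simulate forecasts at any horizon.

\subsection{Assumptions}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Complex neighbourhoods are measured in the maximum norm.

\begin{ass}[Model]\label{as:model}
The prior satisfies $0<\underline p\le p(\theta)\le\bar p<\infty$ on $\Theta$. There are constants $r_0,c_0,C_0>0$ and a function $w(x,y)\ge1+|x|^2$ with the following properties, where $\bar w(y)=\inf_xw(x,y)$.
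\begin{enumerate}
\item[(a)] $w(x',y)\le e^{C_0|x'-x|}w(x,y)$ for all $x,x',y$.
\item[(b)] ({\it Analyticity.}) $U^0$ and $U$ extend holomorphically in $(\theta,x,x')$ to the complex $r_0$-neighbourhood of $\Theta\times\R^{2d_x}$. For $\theta\in\Theta$, real $x,x'$, and complex $\zeta,z,z'$ of maximum norm less than $r_0$,
\[
|U^0_{\theta+\zeta}(x+z)|\le C_0(1+|x|^2),\qquad
|U_{\theta+\zeta}(x+z,x'+z',y)|\le C_0\{w(x,y)+|x'|^2\}.
\]
\item[(c)] ({\it Coercivity.}) For every window, all data, all $\theta\in\Theta$ and all real paths,
\[
H\ge c_0W-C_0\sum_{j=a}^b\bar w(y_j),\qquad\text{where } W=\sum_{j=a}^bw(x_j,y_j)+|x_{b+1}|^2 .
\]
\end{enumerate}
\end{ass}

The number $\bar w(y)$ measures the size of an observation. In the volatility model it grows at most like the squared logarithm of the return and of the realized variance.

\begin{ass}[Data]\label{as:data}
There are a constant $A$ and an integer $R\ge1$ such that
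\[
\sum_{j=a}^b\bar w(y_j)\le A\max(b-a+1,R)\qquad\text{for all } a\le b.
\]
\end{ass}

By bounded data we mean the case $R=1$. Larger values of $R$ allow outliers. The data are otherwise an arbitrary sequence.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, $d_x$, $A$ and the constants in Assumption \ref{as:model}. In particular, they do not depend on $R$, on the window or on the date.

\subsection{Computational cost}

We charge one unit for a real arithmetic operation, a comparison, an elementary function, a uniform or normal random number, or an evaluation of $U^0$, $U$ or $p$ at real arguments. Symbolic computations with polynomials are counted in bit operations. The algorithms are given $R$ and the constants in the two assumptions.

\section{Exact rolling sampler with a double-block statistic}

\subsection{Idealised double-block statistic}

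For any array $F_{a,b}$ and any $K\ge1$, put $F^K_{s,t}=F_{s,t}$ if $t-s\le K$, and otherwise
\begin{equation}\label{eq:FK}
F^K_{s,t}=\sum_{a=s}^{t-K}F_{a,a+K}-\sum_{a=s+1}^{t-K}F_{a,a+K-1}.
\end{equation}
Thus $\ell^K_{s,t}$ is the log-likelihood in which each observation is predicted from at most $K$ predecessors. Let $\partial F_{a,b}=F_{a,b}-F_{a+1,b}-F_{a,b-1}+F_{a+1,b-1}$. Then
\begin{equation}\label{eq:mobius}
F_{s,t}-F^K_{s,t}=\sum_{s\le a,\ b\le t,\ b-a>K}\partial F_{a,b}.
\end{equation}
Indeed, both sides vanish for $t-s\le K$, and applying $\partial$ to either side gives $\partial F_{s,t}$ for $t-s>K$.

The term $\partial\ell_{a,b}$ measures the dependence between $y_a$ and $y_b$ given the observations between them. It decays exponentially by Proposition \ref{pr:local}. The function $\ell^K_{s,t}$ is therefore close to $\ell_{s,t}$, and by (\ref{eq:FK}) it changes only through the two end blocks when the window moves. It remains to store this function in finite form.

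\subsection{Practical double-block statistic}

Fix a maximal window length $L\ge2$ and an accuracy $\delta\in(0,1]$, and write
\[
\lambda=\log(RL/\delta),\qquad m=R+\lambda .
\]
For a block $[a,b]$ of at most $K+1$ observations, we evaluate $\ell_{a,b}$ by the trapezoidal rule at the points of a Chebyshev grid in $\Theta$. We interpolate these values and round the coefficients to a fixed dyadic precision. Call the resulting polynomial $P_{a,b}$. The statistic of the window is the polynomial $S_{s,t}=P^K_{s,t}$.

\begin{center}
{\bf Algorithm 1: Double-block update}
\end{center}
\begin{quote}
{\bf Step 1} (add $y_t$). Set $S_{s-1,t}=S_{s-1,t-1}+P_{t-K,t}-P_{t-K,t-1}$.

{\bf Step 2} (remove $y_{s-1}$). Set $S_{s,t}=S_{s-1,t}-P_{s-1,s+K-1}+P_{s,s+K-1}$.

For a window of at most $K+1$ observations, compute $S_{s,t}=P_{s,t}$ directly.
\end{quote}

\begin{thm}\label{thm:stat}
Under Assumptions \ref{as:model} and \ref{as:data}, the block size $K\le Cm$ and the polynomials $P_{a,b}$ can be chosen so that the following hold for every window of at most $L$ observations.
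\begin{enumerate}
\item[(i)] $S_{s,t}$ is a deterministic function of $y_{s:t}$, and $\sup_{\Theta}|S_{s,t}-\ell_{s,t}|\le\delta$.
\item[(ii)] $S_{s,t}$ is stored in at most $CR^d\lambda^{d+1}$ bits.
\item[(iii)] Each step of Algorithm 1 reads at most $K+1$ observations and costs at most $CR^d\lambda^dm^{3d_x+1}$.
\end{enumerate}
\end{thm}

\seeA

The additions and subtractions in Algorithm 1 are exact. Errors therefore do not accumulate, however long the window is rolled.

\subsection{Exact sampling}

Now take $\delta=1/L$, so that $m$ is of order $R+\log L$. Proposition \ref{pr:env} converts $S_{s,t}$ into a number $\Lambda$ and a proposal $q$ such that $e^{S_{s,t}}\le\Lambda q$. The proposal is a sub-probability density: an attempt to draw from it may report failure.

\begin{center}
{\bf Algorithm 2: Exact draw from the window posterior}
\end{center}
\begin{quote}
{\bf Step 1}. Compute $\Lambda$ and $q$ from $S_{s,t}$.

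{\bf Step 2}. Repeat the following trial until it succeeds. Draw $\theta$ from $q$ and $V$ uniformly from $(0,1)$. The trial succeeds if $\theta$ was produced and
\begin{equation}\label{eq:acc}
V\le\alpha(\theta)=\frac{p(\theta)e^{\ell_{s,t}(\theta)}}{e\,\bar p\,\Lambda q(\theta)} .
\end{equation}
Decide (\ref{eq:acc}) from the bounds $S_{s,t}(\theta)\pm1/L$ whenever they suffice. Otherwise compute $\ell_{s,t}(\theta)$ from the stored data, with increasing accuracy, until the inequality is decided.

{\bf Step 3}. Draw $x_{t+1}$ from $\psi_{s,t}(\cdot\mid\theta)$ by rejection from a normal distribution, as in Proposition \ref{pr:state}.
\end{quote}

Deciding an acceptance by successive approximation is the series method of Devroye (1986).

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:model} and \ref{as:data}, there is an exponent $\beta$, depending only on $d$ and $d_x$, such that the following hold for every window of at most $L$ observations, given $S_{s,t}$ and the stored data.
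\begin{enumerate}
\item[(i)] Algorithm 2 returns a draw whose law is exactly (\ref{eq:target}), at expected cost at most $C(R+\log L)^{\beta}$. For a fixed data sequence, all draws are mutually independent, within and across windows.
\item[(ii)] For $\varepsilon\in(0,1]$, an unbiased estimate of the marginal likelihood $p(y_{s:t})$ with relative standard deviation at most $\varepsilon$ is obtained at expected cost at most $C(R+\log L)^{\beta}\varepsilon^{-2}$.
\end{enumerate}
\end{thm}

\seeA

\begin{rem}
A trial in Step 2 reads the interior of the window with probability $O(1/L)$. If $\ell_{s,t}$ is replaced by $S_{s,t}$ in (\ref{eq:acc}), then $\theta$ is drawn from the statistic alone, and its density is within a factor $e^{\pm2/L}$ of the posterior density.
\end{rem}

\subsection{Estimation without rolling the window}

Because (\ref{eq:FK}) is additive, cumulative sums of the block polynomials give the statistic of any interval. This covers expanding windows and comparisons between window lengths. It also covers the model with one unknown break, in which a date $\tau$ is uniform on $\{1,\dots,T-1\}$, and $y_{1:\tau}$ and $y_{\tau+1:T}$ follow independent copies of the model with parameters $\theta_1$ and $\theta_2$.

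\begin{cor}\label{cor:all}
Let Assumptions \ref{as:model} and \ref{as:data} hold for $y_{1:T}$, with $T\ge2$. There is an exponent $\beta'=\beta'(d,d_x)$ such that, after preprocessing at cost $CT(R+\log T)^{\beta'}$, each of the following has expected cost at most $C(R+\log T)^{\beta'}$:
\begin{enumerate}
\item[(i)] an exact draw from (\ref{eq:target}) for any requested $1\le s\le t\le T$;
\item[(ii)] an exact posterior draw of $(\tau,\theta_1,\theta_2)$ in the model with one break.
\end{enumerate}
\end{cor}

\seeA

\section{Illustrative examples}

\subsection{Realized stochastic volatility and linear Gaussian models}

In the realized stochastic volatility (RSV) model of Takahashi et al.\ (2009), the return $y_{1,t}$ and the log realized variance $y_{2,t}$ satisfy
\begin{equation}\label{eq:rsv}
y_{1,t}=e^{x_t/2}\epsilon_t,\qquad y_{2,t}=x_t+\xi+u_t,\qquad x_{t+1}=\mu+\phi(x_t-\mu)+\eta_t .
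\end{equation}
The vectors $(\epsilon_t,u_t,\eta_t)$ are independent and centred normal, with standard deviations $(1,\sigma_u,\sigma_\eta)$. The only nonzero correlation is the leverage $\rho$ between $\epsilon_t$ and $\eta_t$. The initial state has the stationary law. Let $\theta=(\mu,\phi,\sigma_\eta,\xi,\sigma_u,\rho)$ range over a compact box on which $|\phi|,|\rho|<1$ and $\sigma_\eta,\sigma_u>0$. Let the prior density be continuous and positive on this box. The prior of Awaya and Omori (2017), truncated to the box, is an example.

\begin{prop}\label{pr:rsv}
\begin{enumerate}
\item[(i)] The RSV model satisfies Assumption \ref{as:model} with
\[
w(x,y)=1+x^2+y_1^2e^{-x}+y_2^2,\qquad \bar w(y)\le2+4(\log^+|y_1|)^2+y_2^2 .
\]
So do the stochastic volatility model with leverage (omit $y_2$) and the linear Gaussian model (omit $y_1$).
\item[(ii)] Suppose that $y_{1:T}$, $T\ge2$, is generated by (\ref{eq:rsv}) with an arbitrary deterministic sequence of parameters $\theta_1,\dots,\theta_T$ in the box, and $x_1\sim\mu_{\theta_1}$. With probability at least $1-1/T$, Assumption \ref{as:data} holds with $R=\lceil\log T\rceil$ and a constant $A$ that depends only on the box.
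\end{enumerate}
\end{prop}

\seeA

For bounded data, each RSV window therefore costs a power of $\log L$. For the unbounded data in (ii), which may contain any number of breaks, each window costs a power of $\log T$ on an event of probability at least $1-1/T$.

\subsection{Models that need a large statistic}

Let $\mathsf T_k(\theta)=\prod_i\cos(k_i\arccos\theta_i)$, $k\in\mathbb N_0^d$, be the tensor Chebyshev polynomials. Take independent standard normal states and, independently of them, observations $y=(k,\sigma)$ with $\sigma\in\{-1,1\}$. The index $k$ has a fixed law of full support, and
\begin{equation}\label{eq:lower}
g_\theta(y\mid x)=\frac{\exp\{\sigma a_k\mathsf T_k(\theta)\}}{2\cosh\{a_k\mathsf T_k(\theta)\}}
\end{equation}
is the density with respect to the product of that law and counting measure.

\begin{prop}\label{pr:lower}
Consider any statistic of $y_{1:L}$ from which, for all data, $\ell_{1,L}$ can be recovered up to an additive constant with uniform error at most $1$. Let $L$ be large.
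\begin{enumerate}
\item[(i)] If $a_k=2^{-|k|_1}$, then model (\ref{eq:lower}) satisfies Assumption \ref{as:model}, all data satisfy Assumption \ref{as:data} with $A=R=1$, and the statistic needs at least $c(\log L)^{d+1}$ bits.
\item[(ii)] If $a_k=\exp\{-\log^2(1+|k|_1)\}$, then every $\theta$-derivative of $\log g_\theta$ is bounded uniformly in $y$, and the statistic needs at least $\exp(c\sqrt{\log L})$ bits.
\end{enumerate}
\end{prop}

\seeA

By (i), the size in Theorem \ref{thm:stat}(ii) is of optimal order over the class when $R=1$ and $1/L\le\delta\le1$. By (ii), analyticity cannot be replaced by infinite differentiability in that theorem.

\section{Theoretical justification}

Assumptions \ref{as:model} and \ref{as:data} are in force throughout this section, except in Proposition \ref{pr:env}, which does not involve the model. For a window $[a,b]$ we write $n=b-a+1$ and $n_*=\max(n,R)$.

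\subsection{Locality of the likelihood}

The first proposition says that adding an observation at one end of a long window and deleting one at the other end are almost unrelated operations.

\begin{prop}\label{pr:local}
For every $B\ge1$ there are constants $n_B,c_B>0$ such that, for $n\ge\max(R,n_B)$, $\theta\in\Theta$ and $|x|^2\le Bn$,
\[
|\partial\ell_{a,b}(\theta)|\le e^{-c_Bn},\qquad
\left|\log\frac{\psi_{a,b}(x\mid\theta)}{\psi_{a+1,b}(x\mid\theta)}\right|\le e^{-c_Bn}.
\]
\end{prop}

\seeA

Together with (\ref{eq:mobius}), this gives, for $K\ge CR$ and windows of at most $L$ observations,
\begin{equation}\label{eq:trunc}
\sup_\Theta|\ell_{s,t}-\ell^K_{s,t}|\le CLe^{-cK}.
\end{equation}

\subsection{Analyticity and computation of block likelihoods}

The degree needed for the block polynomials is governed by the distance from $\Theta$ to the nearest complex zero of the likelihood. This link between zeros and polynomial approximation is familiar from Barvinok (2016). We deduce the absence of zeros from locality at real parameters, in the spirit of Dobrushin and Shlosman (1987).

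\begin{prop}\label{pr:zero}
For every window, whatever its length, $\ell_{a,b}$ extends holomorphically to the complex $(c/R)$-neighbourhood of $\Theta$, and $|\ell_{a,b}|\le Cn_*$ there.
\end{prop}

\begin{prop}\label{pr:quad}
For $\theta\in\Theta$ and $\varepsilon\in(0,1]$, the number $\ell_{a,b}(\theta)$ can be computed deterministically within $\varepsilon$ at cost $C\{n_*+\log(1/\varepsilon)\}^{3d_x+1}$. The same holds for $\log Z_{a,b}(\theta,x)$, with $n_*+|x|^2$ in place of $n_*$.
\end{prop}

\noindent{\it Proofs}. See Supplementary Material A.

\subsection{Rejection envelopes}

A small statistic does not by itself give a fast sampler. The polynomial $S_{s,t}$ may have values of order $L$. If $e^{S_{s,t}}$ concentrates along a curved ridge, then covering the ridge closely by boxes takes a number of boxes that is polynomial in $L$. We describe the level sets one coordinate at a time instead. Each line meets a level set in few intervals, so the longest interval determines the measure of the section up to a moderate factor. Bounds on the number of components play a similar role in tame geometry (Yomdin and Comte, 2004).

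\begin{prop}\label{pr:env}
Fix $d$. Let $P$ be a polynomial in $d$ variables, of degree at most $D\ge2$ in each, whose coefficients are dyadic rationals of at most $\tau\ge1$ bits. At cost $(D\tau)^{O(1)}$ one can compute a number $\Lambda$ and a sub-probability density $q$ on $\Theta$ such that
\[
e^{P}\le\Lambda q\ \text{ almost everywhere on }\Theta,\qquad \Lambda\le(D\tau)^{O(1)}\int_\Theta e^{P}.
\]
Drawing from $q$ and evaluating $q$ also cost $(D\tau)^{O(1)}$. The exponents depend only on $d$.
\end{prop}

\begin{prop}\label{pr:state}
For every window, $\theta\in\Theta$ and $x\in\R^{d_x}$,
\[
\psi_{s,t}(x\mid\theta)\le CR^{d_x}e^{-c|x|^2/R}.
\]
An exact draw from $\psi_{s,t}(\cdot\mid\theta)$ has expected cost at most $CR^{5d_x+1}$.
\end{prop}

\noindent{\it Proofs}. See Supplementary Material A.

\section{Conclusion}

For analytic and coercive state space models of fixed dimension, with a prior bounded above and away from zero on a compact box and with bounded data, an exact and independent posterior draw costs a power of $\log L$ per window. The two end blocks suffice to maintain the likelihood function, and the guarantee does not depend on how structural change deforms the posterior.

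The result has limits. The exponents grow with the dimensions. For the RSV model with bounded data, our bound on the update is already $O((\log L)^{10})$, and the envelope relies on quantifier elimination. The constants deteriorate rapidly as $A$ grows or as the box approaches degenerate parameter values. Priors with unbounded support are not covered, and the sampler returns the next state rather than the whole path. Whether the double-block statistic, combined with a simpler sampler, is competitive at realistic window lengths remains to be tested.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Awaya, N. and Y. Omori (2017). Particle rolling MCMC with double-block sampling. arXiv:1709.09280.
\item Azzalini, A. (1983). Maximum likelihood estimation of order $m$ for stationary stochastic processes. {\it Biometrika} 70, 381--387.
\item Barvinok, A. (2016). {\it Combinatorics and Complexity of Partition Functions}. Springer.
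\item Basu, S., R. Pollack and M.-F. Roy (2006). {\it Algorithms in Real Algebraic Geometry}, 2nd ed. Springer.
\item Chen, F., S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\item Chopin, N., P. E. Jacob and O. Papaspiliopoulos (2013). SMC$^2$: an efficient algorithm for sequential analysis of state space models. {\it J. R. Stat. Soc. B} 75, 397--426.
\item Devroye, L. (1986). {\it Non-Uniform Random Variate Generation}. Springer.
\item Dobrushin, R. L. and S. B. Shlosman (1987). Completely analytical interactions: constructive description. {\it J. Stat. Phys.} 46, 983--1014.
\item Douc, R., G. Fort, E. Moulines and P. Priouret (2009). Forgetting the initial distribution for hidden Markov models. {\it Stochastic Process. Appl.} 119, 1235--1256.
\item Erol, Y., L. Li, B. Ramsundar and S. Russell (2013). The extended parameter filter. {\it Proc. ICML}.
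\item Han, G. and B. Marcus (2006). Analyticity of entropy rate of hidden Markov chains. {\it IEEE Trans. Inform. Theory} 52, 5251--5266.
\item Huggins, J. H., R. P. Adams and T. Broderick (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. {\it Proc. NeurIPS}.
\item Kitagawa, G. (1987). Non-Gaussian state-space modeling of nonstationary time series. {\it J. Amer. Statist. Assoc.} 82, 1032--1041.
\item Kleptsyna, M. L. and A. Yu. Veretennikov (2008). On discrete time ergodic filters with wrong initial data. {\it Probab. Theory Related Fields} 141, 411--444.
\item Lee, A., A. Doucet and K. \L atuszy\'nski (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.
\item Lee, H., O. Mangoubi and N. K. Vishnoi (2019). Online sampling from log-concave distributions. {\it Proc. NeurIPS}. arXiv:1902.08179.
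\item Polson, N. G., J. R. Stroud and P. M\"uller (2008). Practical filtering with sequential parameter learning. {\it J. R. Stat. Soc. B} 70, 413--428.
\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\item Storvik, G. (2002). Particle filters for state-space models with the presence of unknown static parameters. {\it IEEE Trans. Signal Process.} 50, 281--289.
\item Tadi\'c, V. B. and A. Doucet (2019). Analyticity of entropy rates of continuous-state hidden Markov models. {\it IEEE Trans. Inform. Theory} 65, 7950--7975.
\item Takahashi, M., Y. Omori and T. Watanabe (2009). Estimating stochastic volatility models using daily returns and realized volatility simultaneously. {\it Comput. Statist. Data Anal.} 53, 2404--2426.
\item Trefethen, L. N. (2013). {\it Approximation Theory and Approximation Practice}. SIAM.
\item Trefethen, L. N. and J. A. C. Weideman (2014). The exponentially convergent trapezoidal rule. {\it SIAM Review} 56, 385--458.
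\item Y\i ld\i r\i m, S., C. Andrieu and A. Doucet (2018). Scalable Monte Carlo inference for state-space models. arXiv:1809.02527.
\item Yomdin, Y. and G. Comte (2004). {\it Tame Geometry with Application in Smooth Analysis}. Springer.
\end{list}}

\newpage
\begin{center}
\LARGE\bf Supplementary Material
\end{center}
\appendix
\section{Proofs}

For a given window and $\theta\in\Theta$, let $E$ denote expectation under the path density proportional to $e^{-H}$. Let $E_x$ denote the same expectation conditional on $x_{b+1}=x$. We begin with bounds that are used repeatedly.

\begin{lem}\label{lem:energy}
There are constants $C_1,C_2,C_3$ such that the following hold for every window and $\theta\in\Theta$, with $r_1=\min\{1,\ r_0/2,\ c_0/(2C_1)\}$.
\begin{enumerate}
\item[(i)] $|\ell_{a,b}(\theta)|\le Cn_*$, $\ Z_{a,b}(\theta,x)\ge e^{-C(n_*+|x|^2)}$, and $\psi_{a,b}(x\mid\theta)\le e^{C_2n_*-c_0|x|^2/2}$.
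\item[(ii)] $Ee^{c_0W/2}\le e^{Cn_*}$ and $E_xe^{c_0W/2}\le e^{C(n_*+|x|^2)}$.
\item[(iii)] A complex shift of $(\theta,x_{a:b+1})$ of maximum norm $r<r_0$ changes $H$ by at most $C_1rW$, where $W$ is evaluated at the unshifted path.
\item[(iv)] $Z_{a,b}$ is holomorphic in the $r_1$-neighbourhood of $\Theta$, and for $\|\zeta\|<r_1$,
\[
|Z_{a,b}(\theta+\zeta)/Z_{a,b}(\theta)-1|\le e^{C_3\|\zeta\|n_*}-1 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Assumption \ref{as:model}(b) gives $|H|\le3C_0W$ at every shift of norm less than $r_0$. The Schwarz lemma, applied on the complex line through the shift, gives (iii) with $C_1=6C_0/r_0$.

Choose $x_j^*$ with $w(x_j^*,y_j)\le2\bar w(y_j)$. If each $x_j$, $a\le j\le b$, lies in the unit cube centred at $x^*_j$, then $W\le Cn_*+|x_{b+1}|^2$ by Assumptions \ref{as:model}(a) and \ref{as:data}. Integrating over these cubes gives the lower bound on $Z_{a,b}(\theta,x)$. Integrating that bound over a unit cube gives $Z_{a,b}(\theta)\ge e^{-Cn_*}$. In the other direction, coercivity gives
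\begin{equation}\label{eq:gauss}
e^{-H+c_0W/2}\le\exp\Big\{C_0An_*-\frac{c_0}2\sum_{j=a}^{b+1}|x_j|^2\Big\}.
\end{equation}
Integrating (\ref{eq:gauss}) and using the lower bounds proves the rest of (i), and (ii).

Holomorphy in (iv) follows from (iii) and the dominating function (\ref{eq:gauss}). Finally, by (iii) and Jensen's inequality,
\[
|Z_{a,b}(\theta+\zeta)/Z_{a,b}(\theta)-1|\le Ee^{C_1\|\zeta\|W}-1\le\big(Ee^{c_0W/2}\big)^{2C_1\|\zeta\|/c_0}-1,
\]
and (ii) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{pr:local}}

Fix $\theta$ and regard $G_j(x,x')=e^{-U_\theta(x,x',y_j)}$ as an integral kernel. Put $G=G_{a+1}\cdots G_{b-1}$, $\nu_0=\mu_\theta$ and $\nu_1=\mu_\theta G_a$. For the first inequality take $(h_0,h_1)=(1,G_b1)$. For the second take $(h_0,h_1)=(G_b1,G_b(\cdot,x))$. In both cases we must bound $|\log(Z_+/Z_-)|$, where
\[
Z_+=(\nu_0Gh_0)(\nu_1Gh_1),\qquad Z_-=(\nu_0Gh_1)(\nu_1Gh_0).
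\]

Define the following kernels on pairs of states:
\[
J_j(v,\tilde v;z,\tilde z)=\min\{G_j(v,z)G_j(\tilde v,\tilde z),\ G_j(v,\tilde z)G_j(\tilde v,z)\},\qquad Q_j=G_j\otimes G_j-J_j\ge0 .
\]
The kernel $J_j$ is symmetric in $(z,\tilde z)$, so it annihilates antisymmetric functions. The kernel $G_j\otimes G_j$ preserves antisymmetry. Hence
\[
Z_+-Z_-=(\nu_0\otimes\nu_1)\,Q_{a+1}\cdots Q_{b-1}\,(h_0\otimes h_1-h_1\otimes h_0).
\]
All integrals converge absolutely because $Z_\pm<\infty$. The right side is a difference of two nonnegative terms, so
\begin{equation}\label{eq:minor}
|Z_+-Z_-|\le\max_\pm\ Z_\pm\,E_\pm\prod_{j=a+1}^{b-1}\Big(1-\frac{J_j}{G_j\otimes G_j}(x_j,\tilde x_j;x_{j+1},\tilde x_{j+1})\Big).
\end{equation}
Under $E_\pm$ the two paths are independent, and their laws are the normalized integrands of the two factors of $Z_\pm$. Each of these laws is of type $E$ or $E_x$, for a window between $[a+1,b-1]$ and $[a,b]$.

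Since $n\ge R$ and $|x|^2\le Bn$, Lemma \ref{lem:energy}(ii) and Markov's inequality give a constant $\Gamma$, depending on $B$, such that each path has $W\le\Gamma n$ with probability at least $1-e^{-n}$. Suppose that both paths do. Then the $n-2$ numbers
\[
w(x_j,y_j)+w(\tilde x_j,y_j)+|x_{j+1}|^2+|\tilde x_{j+1}|^2,\qquad a<j<b,
\]
sum to at most $4\Gamma n$. For $n\ge8$, at least $n/2$ of them are therefore at most $16\Gamma$. At each such $j$, Assumption \ref{as:model}(b) shows that the ratio in (\ref{eq:minor}) is at least $e^{-32C_0\Gamma}$. Consequently,
\[
\frac{|Z_+-Z_-|}{\max(Z_+,Z_-)}\le(1-e^{-32C_0\Gamma})^{n/2}+2e^{-n}.
\]
Once the right side is at most $1/2$, $|\log(Z_+/Z_-)|$ is at most twice the right side. This is at most $e^{-c_Bn}$ for $n\ge n_B$. \qed

\subsection{Proof of Proposition \ref{pr:zero}}

Fix $\theta\in\Theta$. As above, let $Z_+=Z_{a,b}Z_{a+1,b-1}$ and $Z_-=Z_{a+1,b}Z_{a,b-1}$, now regarded as functions of the parameter.

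\medskip\noindent{\it The difference $Z_+-Z_-$ at complex parameters.}
We use the following case of the two-constants theorem (Ransford, 1995, Chapter 4). There is a universal $\gamma_0>0$ with this property: if $f$ is holomorphic with $|f|\le1$ on the disc $|z|<r$, and $|f|\le\varepsilon\le1$ on $[0,r/2]$, then $|f|\le\varepsilon^{\gamma_0}$ for $|z|\le r/2$. Applying it to one variable at a time gives the same statement for a polydisc and a real cube of side $r/2$ with a corner at the centre, with exponent $\gamma=\gamma_0^d$. For $r\le1$, the point $\theta$ is a corner of such a cube inside $\Theta$.

Let $n_1,c_1$ be the constants of Proposition \ref{pr:local} for $B=1$. Let $n\ge\max(R,n_1)$ and $r\le r_1$. By that proposition and Lemma \ref{lem:energy}(iv), the function
\[
f(\zeta)=\frac{(Z_+-Z_-)(\theta+\zeta)}{4Z_-(\theta)e^{2C_3rn}}
\]
satisfies $|f|\le1$ for $\|\zeta\|<r$. If in addition $\theta+\zeta\in\Theta$, then $|f|\le e^{-c_1n}$. Fix $r$ so small that $2C_3r\le\gamma c_1/2$, and put $\kappa=\min(1,\gamma c_1/8)$. We obtain
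\begin{equation}\label{eq:cminor}
|(Z_+-Z_-)(\theta+\zeta)|\le4Z_-(\theta)e^{-4\kappa n},\qquad\|\zeta\|\le r/2 .
\end{equation}

\noindent{\it Induction on the window length.}
Choose an integer $N$ with $\max(R,n_1,2)\le N\le CR$ and $16\sum_{n>N}e^{-2\kappa n}\le\kappa/2$. Then choose $r_2=c/R\le r/2$ so that $e^{C_3r_2N}-1\le\kappa/8$. We claim that, for every window and $\|\zeta\|<r_2$,
\[
Z_{a,b}(\theta+\zeta)=Z_{a,b}(\theta)e^{\Delta_{a,b}(\zeta)},\qquad|\Delta_{a,b}(\zeta)|\le\kappa n,
\]
where $\Delta_{a,b}$ is holomorphic and $\Delta_{a,b}(0)=0$.

For $n\le N$, Lemma \ref{lem:energy}(iv) gives the stronger bound $|\Delta_{a,b}|\le\kappa/4$. Now let $n>N$, and assume the claim for all shorter windows. Then $|Z_-(\theta+\zeta)|\ge Z_-(\theta)e^{-2\kappa n}$, and (\ref{eq:cminor}) gives
\[
|(Z_+/Z_-)(\theta+\zeta)-1|\le4e^{-2\kappa n}\le1/2 .
\]
Hence $Z_{a,b}$ has no zero in the polydisc, and $\Delta_{a,b}$ is well defined. Moreover, $\partial\Delta_{a,b}(\zeta)$ is the difference between the principal logarithms of $Z_+/Z_-$ at $\theta+\zeta$ and at $\theta$. Thus $|\partial\Delta_{a,b}|\le16e^{-2\kappa n}$, and the corresponding bound holds for every subwindow longer than $N$. Applying (\ref{eq:FK}) and (\ref{eq:mobius}) to the array $\Delta$ with $K=N-1$, we get
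\[
|\Delta_{a,b}|\le2n\cdot\frac\kappa4+16n\sum_{i>N}e^{-2\kappa i}\le\kappa n .
\]
This proves the claim.

The $r_2$-neighbourhood of $\Theta$ is convex and contains no zero of $Z_{a,b}$. So $\ell_{a,b}$ extends to it, and the extension equals $\ell_{a,b}(\theta)+\Delta_{a,b}(\zeta)$ at $\theta+\zeta$. Lemma \ref{lem:energy}(i) gives the stated bound. \qed

\subsection{Proof of Proposition \ref{pr:quad}}

We follow the standard analysis of the trapezoidal rule (Trefethen and Weideman, 2014). Put $M=n_*+\log(1/\varepsilon)$, and let $F=e^{-H(\theta,\cdot)}$ on $\R^N$, where $N=d_x(n+1)$. By Lemma \ref{lem:energy}(iii), the right side of (\ref{eq:gauss}) bounds $|F|$ at all imaginary shifts of norm at most $r_1$. Shifting contours shows that the Fourier transform satisfies $|\hat F(\omega)|\le e^{Cn_*-r_1|\omega|_1}$. For a mesh $h\le1$, Poisson summation then gives
\[
\Big|h^N\sum_{k\in\mathbb Z^N}F(hk)-Z_{a,b}(\theta)\Big|\le e^{Cn_*}\Big\{\Big(1+\frac2{e^{2\pi r_1/h}-1}\Big)^N-1\Big\}.
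\]
By (\ref{eq:gauss}), dropping the points with $\|hk\|>X$ changes the weighted sum by at most $e^{Cn_*-c_0X^2/4}$. Since $Z_{a,b}(\theta)\ge e^{-Cn_*}$, the choices $h=c/M$ and $X=C\sqrt M$ make the total relative error at most $\varepsilon/2$. The error in the logarithm is then at most $\varepsilon$.

Each state now ranges over at most $CM^{3d_x/2}$ points. The sum is evaluated by $n$ matrix--vector products, at total cost $CM^{3d_x+1}$. When $x_{b+1}=x$ is fixed, the same argument applies with the lower bound $e^{-C(n_*+|x|^2)}$. \qed

\subsection{Proof of Theorem \ref{thm:stat}}

By (\ref{eq:trunc}), some $K\le Cm$ gives $|\ell_{s,t}-\ell^K_{s,t}|\le\delta/2$. Formula (\ref{eq:FK}) has at most $2L$ terms. It therefore suffices to construct $P_{a,b}$ within $\varepsilon=\delta/(4L)$ of $\ell_{a,b}$, for each block of at most $\min(K+1,L)$ observations.

We use two facts from Trefethen (2013, Chapters 4 and 8), one variable at a time. First, if a function is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axes $\cosh\sigma$ and $\sinh\sigma$, then its $k$th Chebyshev coefficient is at most $2Me^{-\sigma k}$ in modulus. Second, interpolation at $D+1$ Chebyshev points maps each Chebyshev polynomial to a Chebyshev polynomial of degree at most $D$.

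The ellipse lies within distance $\sinh\sigma$ of $[-1,1]$. By Proposition \ref{pr:zero}, the coefficient of $\mathsf T_k$ in $\ell_{a,b}$ is therefore at most $Cn_*e^{-c|k|_1/R}$ in modulus. The error of tensor interpolation is at most twice the sum of these bounds over $k\notin\{0,\dots,D\}^d$, which is at most $Cn_*R^de^{-cD/R}$. This is below $\varepsilon/3$ for a common degree $D\le CR\lambda$.

An error of $\varepsilon'$ in the node values changes the interpolant by at most $(2D+2)^d\varepsilon'$. We compute these values within $\varepsilon/\{3(2D+2)^d\}$, which costs $Cm^{3d_x+1}$ per node by Proposition \ref{pr:quad}. We then compute the Chebyshev coefficients, at cost $C(D+1)^{d+1}$. Finally we round them to multiples of a fixed $2^{-i}\le\varepsilon/\{3(D+1)^d\}$, with $i\le C\lambda$. The three errors total at most $\varepsilon$, which proves (i). Since $D\le Cm^2$, the costs add up to the bound in (iii).

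The $(D+1)^d$ Chebyshev coefficients of $S_{s,t}$ are multiples of $2^{-i}$. They are at most $2^d\sup|S_{s,t}|\le C\max(L,R)$ in modulus. Each takes $C\lambda$ bits, which proves (ii). \qed

\subsection{Proof of Proposition \ref{pr:env}}

We use quantifier elimination in the following form (Basu et al., 2006, Chapter 14). Consider a first-order formula over the reals with a fixed number of variables and of polynomial inequalities, whose polynomials have integer coefficients. An equivalent quantifier-free formula can be computed in a number of bit operations that is polynomial in the degrees and in the bit size of the coefficients. In particular, sentences can be decided at this cost. Real roots of univariate integer polynomials can also be isolated and refined in polynomial time (ibid., Chapter 10). Below, ``polynomial'' means $(D\tau)^{O(1)}$.

\medskip\noindent{\it Grid and level sets.}
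Choose $h=2^{-N}$, with $1\le N=O(\tau+\log D)$, so that $P$ varies by at most $1$ on each cube of side $h$ in $\Theta$. By bisection and the decision procedure, find an integer $M$ with $M-1<\max_\Theta P\le M$. Write $I=\int_\Theta e^P$. A cube containing a maximizer shows that $I\ge h^de^{M-2}$. Put $J=dN$, so that $e^{-J}\le h^d$, and define
\[
E_j=\{z\in[-1,1-h]^d:P(z)\ge M-j-1\}\quad(0\le j<J),\qquad E_J=[-1,1-h]^d .
\]
For $E\subset\R^i$, let $E^+=E+[0,h]^i$. Then $E_j^+\subset\Theta$, and $P\ge M-j-2$ on $E_j^+$ when $j<J$. Using the lower bound on $I$ for $j=J$, we obtain
\begin{equation}\label{eq:vol}
e^{M-j}\vol(E_j^+)\le2^de^2I,\qquad0\le j\le J .
\end{equation}

\noindent{\it Projections.}
For $E\subset\R^i$ and $z\in\R^{i-1}$, call $\{v:(z,v)\in E\}$ the fibre of $E$ over $z$. For $k\in\{0,\dots,N+1\}$, let $\Pi_kE$ be the set of $z$ whose fibre contains a closed interval of length $(2^k-1)h$. For $k=0$ this means that the fibre is nonempty. For an index $\iota=(j,k_1,\dots,k_d)$, define
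\[
E^{(d)}=E_j,\qquad E^{(i-1)}=\Pi_{k_i}E^{(i)}\quad(i=d,\dots,1).
\]
Call $\iota$ admissible if $E^{(0)}$, a subset of the one-point space $\R^0$, is nonempty.

There are $(J+1)(N+2)^d$ indices. Each $E^{(i)}$ is defined by a formula whose numbers of variables and inequalities depend only on $d$. We can therefore compute quantifier-free descriptions of all these sets, and list the admissible indices, in polynomial time. The descriptions give a polynomial bound $N_*$ on the number of connected components of any fibre. Over a point of $h\mathbb Z^{i-1}$, root isolation lists the points of $h\mathbb Z$ in the fibre in polynomial time, as at most $N_*$ ranges of consecutive points.

\medskip\noindent{\it The proposal.}
For admissible $\iota$, draw $z_1,\dots,z_d$ successively. Choose $z_i$ uniformly among the points of $h\mathbb Z$ in the fibre of $E^{(i)}$ over $(z_1,\dots,z_{i-1})$, and report failure if there is none. Then return a uniform point of $z+[0,h)^d$. Let $q_\iota$ be the sub-probability density of the output, and set
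\[
\omega_\iota=e^{M-j}\prod_{i=1}^d(2^{k_i}h),\qquad\omega=\sum_\iota\omega_\iota,\qquad q=\frac1\omega\sum_\iota\omega_\iota q_\iota,\qquad\Lambda=e(2N_*)^d\omega ,
\]
where the sums run over admissible indices. Drawing from $q$ and evaluating it take polynomial time.

\medskip\noindent{\it The bound on $\Lambda$.}
Over every point of $(E^{(i-1)})^+$, the fibre of $(E^{(i)})^+$ contains an interval of length $2^{k_i}h$. By Fubini's theorem, $\vol(E_j^+)\ge\prod_i(2^{k_i}h)$ for admissible $\iota$. So (\ref{eq:vol}) gives $\omega_\iota\le2^de^2I$, and $\Lambda/I$ is polynomially bounded.

\medskip\noindent{\it Domination.}
Let $\theta\in[-1,1)^d$, and let $z\in h\mathbb Z^d$ satisfy $\theta\in z+[0,h)^d$. Put $j=\min(J,\lfloor M-P(z)\rfloor)$. Then $z\in E_j$ and $P(\theta)\le M-j+1$.

For $i=d,\dots,1$ in turn, let $k_i$ be the largest $k$ for which the fibre of $E^{(i)}$ over $(z_1,\dots,z_{i-1})$ contains a closed interval of length $(2^k-1)h$. By induction this fibre contains $z_i$, so $k_i\ge0$ exists and $(z_1,\dots,z_{i-1})\in E^{(i-1)}$. Also $k_i\le N+1$, because the fibre lies in $[-1,1-h]$. The resulting index $\iota$ is admissible.

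By the maximality of $k_i$, each component of that fibre contains fewer than $2^{k_i+1}$ grid points. Hence $q_\iota(\theta)\ge\prod_i(2N_*2^{k_i}h)^{-1}$, and
\[
\Lambda q(\theta)\ge e(2N_*)^d\omega_\iota q_\iota(\theta)\ge e^{M-j+1}\ge e^{P(\theta)} .
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:state}}

Write $\psi^{(n)}(x)=\psi_{t-n+1,t}(x\mid\theta)$ and $n_0=t-s+1$. Fix $B=\max(1,4C_2/c_0)$ and put $n(x)=\lceil\max(R,n_B,|x|^2/B)\rceil$. Summing the second bound of Proposition \ref{pr:local} gives
\begin{equation}\label{eq:tele}
|\log\psi^{(n_0)}(x)-\log\psi^{(n)}(x)|\le Ce^{-cn},\qquad n(x)\le n\le n_0 .
\end{equation}
Take $n=\min\{n_0,n(x)\}$. Then $\psi^{(n_0)}(x)\le C\psi^{(n)}(x)$. Lemma \ref{lem:energy}(i) and the choice of $B$ give
\begin{equation}\label{eq:tail}
\psi^{(n_0)}(x)\le e^{CR-c_0|x|^2/4}.
\end{equation}

Next, let $z$ be real with $\|z\|\le r=c/(n_*+|x|^2)$. By Lemma \ref{lem:energy}(ii), (iii) and Jensen's inequality,
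\[
\psi^{(n)}(x+z)/\psi^{(n)}(x)\ge\exp(-C_1rE_xW)\ge e^{-1}.
\]
Since $\psi^{(n)}$ integrates to one, $\psi^{(n)}(x)\le e(2r)^{-d_x}$. Hence $\psi^{(n_0)}(x)\le C(R+|x|^2)^{d_x}$. Using this bound for $|x|^2\le CR$, and (\ref{eq:tail}) elsewhere, gives the stated envelope.

Rejection from the corresponding normal distribution needs at most $CR^{3d_x/2}$ trials on average. In each trial we compare the logarithm of a uniform variable with the log acceptance probability, computed within $2^{-i}$ for $i=0,1,\dots$ until the comparison is decided. By (\ref{eq:tele}) and Proposition \ref{pr:quad}, stage $i$ costs at most $C(R+|x|^2+i)^{3d_x+1}$. The logarithm of a uniform variable has density at most one, so stage $i$ is reached with probability at most $C2^{-i}$, given $x$. Averaging over the normal proposal, a trial has expected cost at most $CR^{3d_x+1}$. Wald's identity gives the result. \qed

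\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:all}}

\noindent{\it Proof of Theorem \ref{thm:main}.}
In the monomial basis, the degree of $S_{s,t}$ and the bit size of its coefficients are at most $Cm^2$. By Proposition \ref{pr:env}, Step 1 and each use of $q$ cost $Cm^{O(1)}$. Since $|S_{s,t}-\ell_{s,t}|\le1$, we have $\alpha\le1$ in (\ref{eq:acc}). The accepted $\theta$ therefore has density proportional to $q\alpha$, which is the posterior density. A trial succeeds with probability
\begin{equation}\label{eq:succ}
\int q\alpha=\frac{p(y_{s:t})}{e\,\bar p\,\Lambda}\ge\frac{\underline p}{e^2\bar p}\,\frac{\int e^{S_{s,t}}}{\Lambda}\ge c\,m^{-O(1)} .
\end{equation}

Stage $0$ of the decision uses $S_{s,t}(\theta)$. Stage $i\ge1$ computes $\ell_{s,t}(\theta)$ within $2^{-i}/L$. By (\ref{eq:trunc}) with $K$ of order $m+i$, and by Proposition \ref{pr:quad}, this costs at most $CL(m+i)^{3d_x+1}$. Stage $i+1$ is reached only if $|\log V-\log\alpha(\theta)|\le2^{1-i}/L$, which has probability at most $2^{2-i}/L$. The decision therefore terminates almost surely, is correct, and has expected cost $Cm^{O(1)}$.

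Wald's identity and Proposition \ref{pr:state} now give the law and the cost in (i). The statistic is deterministic and each call uses fresh random numbers, so the draws are independent.

For (ii), multiply the proportion of successes in $N$ independent trials by $e\bar p\Lambda$. By (\ref{eq:succ}), this estimate is unbiased and has relative variance at most $Cm^{O(1)}/N$. It suffices to take $N$ of order $m^{O(1)}\varepsilon^{-2}$. \qed

\medskip\noindent{\it Proof of Corollary \ref{cor:all}.}
Take $L=T$, and store the cumulative sums over $a$ of $P_{a,a+K}$ and of $P_{a,a+K-1}$. Any $S_{s,t}$ is then a signed sum of four stored polynomials, or is computed directly if the window is short. This proves (i).

For (ii), also compute the numbers $\Lambda_{1,\tau}$ and $\Lambda_{\tau+1,T}$ for the two segments, for every $\tau$. Propose $\tau$ with probability proportional to their product, by binary search in the cumulative sums. Run one trial of Step 2 for each segment, and accept if both succeed. By (\ref{eq:acc}), the accepted triple has density proportional to $p(\theta_1)e^{\ell_{1,\tau}(\theta_1)}p(\theta_2)e^{\ell_{\tau+1,T}(\theta_2)}$. By (\ref{eq:succ}), the acceptance probability is at least $cm^{-O(1)}$. \qed

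\subsection{Proof of Proposition \ref{pr:rsv}}

(i) Let $\Sigma_\theta$ be the covariance matrix of the shocks, and put
\[
v=(\epsilon,u,\eta)^\top=\big(y_1e^{-x/2},\ y_2-x-\xi,\ x'-\mu-\phi(x-\mu)\big)^\top .
\]
Then $U=\frac12v^\top\Sigma_\theta^{-1}v+\frac x2+\frac12\log\det(2\pi\Sigma_\theta)$, and $U^0$ is quadratic in $x$. The matrix $\Sigma_\theta$ is uniformly positive definite on the box. So all coefficients are holomorphic and bounded in a complex neighbourhood of the box. Under bounded complex shifts, $|v|^2\le C\{w(x,y)+|x'|^2\}$. This proves Assumption \ref{as:model}(b). Part (a) follows from $|\partial w/\partial x|\le w$.

For part (c), positive definiteness gives
\[
H\ge c\Big\{(x_a-\mu)^2+\sum_{j=a}^b(\epsilon_j^2+u_j^2+\eta_j^2)\Big\}-\frac12\sum_{j=a}^b|x_j|-Cn .
\]
Solving the autoregression and using Young's convolution inequality, we have
\[
\sum_{j=a}^{b+1}(x_j-\mu)^2\le(1-|\phi|)^{-2}\Big\{(x_a-\mu)^2+\sum_{j=a}^b\eta_j^2\Big\}.
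\]
Also $y_{1,j}^2e^{-x_j}=\epsilon_j^2$ and $y_{2,j}^2\le3(u_j^2+x_j^2+\xi^2)$. Absorbing the linear terms into the squares gives $H\ge cW-Cn$. This suffices because $\bar w\ge1$.

The bound on $\bar w$ follows by taking $x=2\log^+|y_1|$. The two smaller models are treated in the same way, after deleting the corresponding terms from $v$, $U$ and $w$.

\medskip\noindent
(ii) Now let $x_j,\epsilon_j,u_j$ be the variables that generate the data. Since $2\log^+|y_{1,j}|\le|x_j|+2|\epsilon_j|$, we have $\bar w(y_j)\le C(1+x_j^2+\epsilon_j^2+u_j^2)$. These variables are jointly normal. Their means are bounded, and the operator norm of their covariance matrix is bounded uniformly in $T$, because $|\phi|$ is bounded away from one on the box. Hence, for some $c>0$, the expectation of $\exp\{c\sum_{j=a}^b\bar w(y_j)\}$ is at most $e^{Cn}$. By Markov's inequality, for $A$ large, a given interval violates Assumption \ref{as:data} with probability at most $e^{-3R}\le T^{-3}$. There are at most $T^2$ intervals. \qed

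\subsection{Proof of Proposition \ref{pr:lower}}

In case (i), $|a_k\mathsf T_k|\le1$ on a complex neighbourhood of $\Theta$ that does not depend on $k$. The function $\log\cosh$ is holomorphic near the closed unit disc. So Assumption \ref{as:model} holds with $w=1+|x|^2$ and $\bar w=1$. In case (ii), every derivative of $\mathsf T_k$ of order $i$ is bounded on $\Theta$ by $|k|_1^{2i}$, by Markov's inequality for polynomials. The weights $a_k$ decay faster than any power of $|k|_1$, so the derivatives of $\log g_\theta$ are uniformly bounded.

Let $D$ be the largest integer such that $a_k\ge L^{-1/2}$ for all $k\in\{1,\dots,D\}^d$. In case (i), $D$ is of order $\log L$. In case (ii), it is of order $\exp\sqrt{(\log L)/2}$. In both cases $D^d=L^{o(1)}$.

Consider windows that contain each $k\in\{1,\dots,D\}^d$ in $\lfloor L/D^d\rfloor$ designated positions, the remaining positions being filled in a fixed way. Let $n_k$ be the number of plus signs in the positions designated for $k$. Restrict each $n_k$ to multiples of $\lceil2^{d+1}\sqrt L\rceil$. For large $L$, this leaves at least $L^{1/3}$ choices for each $k$.

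The log-likelihoods of two such windows differ by $2\sum_k(n_k-n_k')a_k\mathsf T_k$. If the counts differ, some nonconstant Chebyshev coefficient of this function is at least $2^{d+2}$ in modulus. If the two windows had the same statistic, the function would be within $2$ of a constant, and all its nonconstant coefficients would be at most $2^{d+1}$ in modulus. The statistic therefore takes at least $L^{D^d/3}$ values, and needs at least $\frac13D^d\log_2L$ bits. \qed

\end{document}
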